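# Batched Cascading Bandits with Optimal List-Length Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a batched cascading bandit, a learner recommends $K$ of $L$ items in each of $T$ rounds and receives first-click feedback only when a batch ends. For boundary gap $\Delta$, the existing regret guarantees are $O(K(L-K)\log(LT)/\Delta)$ with $O(\log T)$ static batches and $O((L-K)\log(LT)/\Delta)$ with $O(L\log(1+KT/L))$ adaptive batches. We introduce Batched Cascade Shuffle and Verify (BC-SV), whose regret is $O((L-K)\log(LT)/(K\Delta))$ with $O(\log T)$ static batches. This improves the two guarantees by factors of $K^2$ and $K$, and the resulting dependence on $K$ is optimal. For fixed $L$ and $K$, BC-SV also attains the optimal asymptotic constant of the fully sequential problem with $(1+\epsilon)\log T/\log\log T$ static batches. With $(1-\epsilon)\log T/\log\log T$ batches, even adaptive ones, no policy has regret $O(\log T/\Delta)$ uniformly over instances.

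## 1 Introduction

Cascading bandits (Kveton et al., 2015; Combes et al., 2015) describe a user who reads a ranked list until an item attracts a click. The chosen set determines the reward, and its order determines what the learner sees.

Anonymous (2026) introduced the batched version, in which many lists must be fixed before their feedback arrives. That paper gives BC-SAR for static grids and BC-UCB for adaptive grids, together with a lower bound for $K=1$. It asks whether the factor $K$ in the regret of BC-SAR is necessary, whether the factor $L$ in the batch count of BC-UCB is necessary, and whether KL confidence bounds help.

We answer all three questions with one static-grid algorithm. BC-SV explores through every position by shuffling its lists. An observation is lost only when an earlier item is clicked, and lists that are often clicked have little regret. This balance produces the factor $1/K$. The algorithm classifies items at a moderate confidence level and verifies rejections separately. A long batch therefore multiplies only the cost of classification, leaving the leading $\log T$ term unchanged.

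Table 1 compares the guarantees. The constant $c_0(\mu)$, defined in (3), is the optimal sequential constant.

**Table 1: Batch counts and leading regret terms.** The last row fixes $L,K,\epsilon$ and takes $T$ large.

| Algorithm | Batches | Expected regret |
|---|---|---|
| CascadeUCB1 (Kveton et al., 2015) | $T$ | $O((L-K)\log T/\Delta)$ |
| PIE (Combes et al., 2015) | $T$ | $(1+o(1))c_0(\mu)\log T$ |
| BC-SAR (Anonymous, 2026) | $O(\log T)$, static | $O(K(L-K)\log(LT)/\Delta)$ |
| BC-UCB (Anonymous, 2026) | $O(L\log(1+KT/L))$, adaptive | $O((L-K)\log(LT)/\Delta)$ |
| **BC-SV** | $O(\log T)$, static | $O((L-K)\log(LT)/(K\Delta))$ |
| **BC-SV** | $(1+\epsilon)\frac{\log T}{\log\log T}$, static | $(1+o(1))c_0(\mu)\log T$, and $O((L-K)\log T/(K\Delta))$ uniformly in $\mu$ |

The paper makes three contributions.

- We prove a finite-time regret bound for every static grid and every instance (Theorem 1). It consists of the sequential leading term and an additive batching cost.
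- We prove static-grid and adaptive-grid lower bounds for every list length (Theorems 2 and 3). Both have the same factor $(L-K)/K$ as the upper bound.
- For every fixed $K<L$, we identify the sharp batch threshold for logarithmic regret and the exact worst-case constant above it (Theorem 4).

## 2 Related Work

Kveton et al. (2015) analyze UCB and KL-UCB rankings and prove an asymptotic lower bound on homogeneous-gap instances. Combes et al. (2015) identify $c_0(\mu)$ and attain it sequentially by exploring in the first position. Our verification lists use their idea. Vial et al. (2022) obtain gap-free regret $\widetilde O(\sqrt{LT})$ and explain the special role of attraction probabilities near $1/K$. Accept–reject rules appear in Bubeck et al. (2013), and under cascade feedback in Zhong et al. (2020) and Anonymous (2026). Zoghi et al. (2017) and Lattimore et al. (2018) randomize the order of unresolved items.

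For ordinary bandits, Perchet et al. (2016) and Gao et al. (2019) establish the $T^{1/M}$ cost of using $M$ batches. Gao et al. also prove an $\Omega(\log T/\log\log T)$ batch lower bound, whose change of measure we adapt. Qiao and Wu (2026) obtain regret $O(\alpha^2\log(LT)\sum_i1/\Delta_i)$ on grids with growth factor $\alpha$. The division of batches into two types in our Proposition 2 parallels their argument. Separating discovery from verification is the approach of Karnin (2016). Jin et al. (2021) and Ren et al. (2024) use staged exploration to obtain asymptotic optimality with few batches in expectation. Here the grid is prescribed, feedback is censored, and the finite-time bound is uniform in $K$ and $\mu$.

## 3 Preliminaries

### 3.1 Problem Setup

Let $1\le K<L$. Item $i$ has attraction probability $\mu_i\in[0,1)$. In round $t$, the learner shows a $K$-set $S_t$ in some order. It observes the outcomes through the first attractive item, or all $K$ outcomes if there is none. With $S^\star$ the optimal set, define
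$$q(S)=\prod_{i\in S}(1-\mu_i),\qquad \mathrm{reg}(S)=q(S)-q(S^\star),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}(S_t).$$

A grid $0=t_0<\dots<t_M=T$ has batch lengths $h_m=t_m-t_{m-1}$. The lists of batch $m$ may depend on private randomness and on feedback through $t_{m-1}$. A *static* grid is deterministic. On an *adaptive* grid, $t_m$ is chosen at time $t_{m-1}$.

Anonymous (2026) also grants one free initial observation per item. Our algorithm does not need it. Our lower bounds remain valid when it is granted, except for the two assertions involving $\tau$ in Theorem 2.

### 3.2 Assumptions

Attraction outcomes are independent Bernoulli variables across items and rounds. An *instance* is a vector $\mu$ with a unique optimal set. For the analysis, order the items so that $\mu_1\ge\dots\ge\mu_K>\mu_{K+1}\ge\dots\ge\mu_L$, and put
$$\Delta_i=\mu_K-\mu_i\ \ (i>K),\qquad \Delta=\Delta_{K+1},\qquad Q=\prod_{j<K}(1-\mu_j).$$
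We write $\mathrm{kl}$ for the Bernoulli relative entropy. The symbols $c,C$ denote positive universal constants. Ties are resolved by item label.

## 4 BC-SV for Static Grids

Let $\tau=\max\{K,L/K\}$. The *growth factor* of a grid is the smallest $\alpha\ge1$ such that $t_m\le\alpha\max\{\tau,t_{m-1}\}$ for all $m$. Set $a=4\alpha$.

BC-SV first thins the grid. It keeps the first endpoint that is at least $\tau$, then repeatedly the first endpoint that is at least twice the last one kept, and finally $T$. The first kept endpoint is at most $\alpha\tau$, and each later one is at most $2\alpha$ times its predecessor. After relabeling,
$$t_1\le a\tau,\qquad\text{and for }m<M:\quad t_{m+1}\le at_m,\quad h_m\ge t_m/2,\quad h_{m+1}\le ah_m. \tag{1}$$
The parameters are
$$\Lambda=100aL(1+\log T),\quad b=16\log\Lambda,\quad \beta=\log T+b,\quad \eta=\Lambda^{-9}, \tag{2}$$
and $\mathrm{rad}(n)=\min\{1,\sqrt{b/n}\}$, with $\mathrm{rad}(0)=1$.

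**Intervals.** Let $N_i$ and $\widehat\mu_i$ be the observation count and empirical mean of item $i$, and let
$$J_i(x)=\{z\in[0,1]:N_i\,\mathrm{kl}(\widehat\mu_i,z)\le x\}.$$
If $N_i=0$, take $\widehat\mu_i=0$ and $J_i(x)=[0,1]$.

The *safe interval* $[l_i^{\rm s},u_i^{\rm s}]$ is the intersection of $J_i(\beta)$ over all endpoints so far. The *working interval* $[l_i,u_i]$ is the corresponding intersection of $J_i(b)$ when that is nonempty, and the safe interval otherwise. Thus the working interval always lies inside the safe one. If a safe interval becomes empty, the algorithm plays arbitrarily.

**Classification.** Item $j$ *beats* item $i$ if $l_j>u_i$. The accepted set $\mathcal P$ consists of items that beat at least $L-K$ items. The rejected set $\mathcal R$ consists of items beaten by at least $K$ items. The rest form the active set $\mathcal A$. Let $r=K-|\mathcal P|$, let $l_{(K)}$ be the $K$-th largest $l_i$, and let $U$ list the $K-1$ items with the largest $l_i$ in decreasing order.

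**Verification.** Let $\theta$ be the $K$-th largest $l_i^{\rm s}$. Item $i$ is *certified* if $u_i^{\rm s}<\theta$. A predicted sample size for certification is
$$B_i=\left\lfloor\frac{\beta}{\mathrm{kl}(z_i,\theta)}\right\rfloor+1,\qquad z_i=\big(\sqrt{\widehat\mu_i}+2\,\mathrm{rad}(N_i)\big)^2,$$
with $B_i=\infty$ if $z_i\ge\theta$. The algorithm uses this prediction to cap exploration at most once per item, so a wrong prediction delays verification by only one batch.

**Algorithm 1: BC-SV**

Start in the warm-up phase. For $m=1,\dots,M$:

1. Compute the intervals. End the warm-up permanently if $8\max_i\mathrm{rad}(N_i)\le\sqrt{\max\{1/K,l_{(K)}\}}$.
2. During the warm-up, set $\mathcal P=\mathcal R=\varnothing$ and $\mathcal A=[L]$. Afterwards, classify as above.
3. If $m<M$, do the following for each uncertified $i\in\mathcal R$.
   - Set the target $n=\lfloor\eta t_m\rfloor$.
   - If $B_i<n$ and $i$ has never been capped, set $n=B_i$. We then say that $i$ is *capped* in batch $m$.
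   - Schedule $(n-N_i)_+$ *verification rounds* with list $(i,U)$ at the start of the batch.
4. All other rounds are *shuffle rounds*. Independently in each, add a uniformly random $r$-subset of $\mathcal A$ to $\mathcal P$ and order the $K$ items uniformly at random.
5. Play the batch and collect its feedback.

### 4.1 Regret Analysis of BC-SV

For $0\le\gamma\le1/4$, define
$$c_\gamma(\mu)=Q\sum_{i>K}\frac{\Delta_i}{\mathrm{kl}(\mu_i+\gamma\Delta_i,\ \mu_K-\gamma\Delta_i)},\qquad H=\frac1K\sum_{i>K}\min\Big\{\frac a{\Delta_i},\frac1\Delta\Big\}. \tag{3}$$

**Theorem 1 (BC-SV instance-dependent regret).** *For every $K<L$, every horizon, every static grid, every instance and every $\gamma\in(0,1/4]$,*
$$\mathbb E[\mathrm{Reg}(T)]\le c_\gamma(\mu)\log T+C\gamma^{-2}\,aH\log\Lambda .$$
*Moreover, $c_\gamma(\mu)\le16\sum_{i>K}1/(K\Delta_i)$. The algorithm does not depend on $\gamma$.*

*Proof sketch.* Suppose the working intervals are valid, and let $W=\sum_{j\le K}\mu_j$. Censoring slows observation by a factor $O(1+W)$. After the warm-up, the loss from each wrong item carries a factor $e^{-W/9}$. This compensates for censoring and yields the factor $1/K$. Verification supplies the term $c_\gamma(\mu)\log T$. If the working intervals fail, the safe intervals still limit regret to $\mathrm{poly}(\Lambda)/\Delta$, which the failure probability absorbs. The full argument is in Appendix A.3. □

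**Corollary 1 (Geometric grids).**

*(a) On any grid with bounded growth factor, including the $O(\log T)$-batch grid of BC-SAR,*
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\frac{\log(LT)}K\sum_{i>K}\frac1{\Delta_i}\Big).$$

*(b) For $T\ge\tau$ and any budget $M$, the grid formed by the values $\lceil\tau(T/\tau)^{m/M}\rceil$, $1\le m\le M$, gives*
$$\mathbb E[\mathrm{Reg}(T)]\le C\,\frac{L-K}{K\Delta}\Big[\log T+(T/\tau)^{1/M}\log\Lambda\Big].$$

*(c) Fix $L,K$ and $\epsilon>0$. If $M\ge(1+\epsilon)\log T/\log\log T$ in (b), then $\limsup_T\mathbb E[\mathrm{Reg}(T)]/\log T\le c_0(\mu)$ on every instance.*

**Remark 1 (Comparison with BC-SAR and BC-UCB).** Since $L\log(L/K)\ge L-K$, the bound in Theorem 1 of Anonymous (2026) is always at least of order $K(L-K)\log(LT)/\Delta$. Part (a) therefore improves it by a factor of order at least $K^2$ on every instance, using the same grid. It also improves the BC-UCB bound $O(\log(LT)\sum_i1/\Delta_i)$ by a factor $K$, with no factor $L$ in the batch count.

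## 5 Problem-Class Lower Bounds

We extend the criterion of Anonymous (2026) to all list lengths. The gap-normalized risk of a class of policies is
$$\inf_{\text{policy}}\ \sup_\mu\ \Delta\cdot\mathbb E_\mu[\mathrm{Reg}(T)].$$
Denote it by $\mathfrak R(\mathcal T)$ for a given static grid $\mathcal T$. Denote it by $\mathfrak R^{\rm st}_M$ and $\mathfrak R^{\rm ad}_M$ for at most $M$ static and adaptive batches, respectively.

### 5.1 Regret Lower Bounds

**Theorem 2 (Static grids).** *For every $K<L$ and every static grid,*
$$\mathfrak R(\mathcal T)\ge\frac{L-K}{1024K}\max\Big\{\frac{t_1}\tau,\ \max_m\frac{t_m}{\max\{L,t_{m-1}\}}\Big\}.$$
*Hence $\mathfrak R^{\rm st}_M\ge\frac{L-K}{1024K}(T/L)^{1/M}$ for $T\ge L$. If $T\ge LK^{M-1}$, then $T/L$ can be replaced by $T/\tau$.*

Corollary 1(b) is thus optimal up to $O(\log(LT))$ when $T\ge LK^{M-1}$. Because $L/\tau\le K$, the same holds when $T\ge L$ and $M\ge\log K$.

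**Theorem 3 (Adaptive grids).** *Let $T\ge K(L-K+1)$ and $g=\big(T/(K(L-K+1))\big)^{1/M}$. Then*
$$\mathfrak R^{\rm ad}_M\ge c\,\frac{L-K}K\cdot\frac{g}{\min\{M,\,1+\log g\}^3}.$$

The bound of Anonymous (2026) treats $K=1$ and has denominator $M^3$. The smaller denominator is what locates the threshold below. Appendices A.4 and A.5 contain the proofs.

### 5.2 Batch-Count Threshold

Define
$$\chi_K=\sup_{0\le x<y<1}\frac{(1-y)^{K-1}(y-x)^2}{\mathrm{kl}(x,y)}.$$

**Theorem 4 (Sharp batch complexity).** *We have $1/(4K)\le\chi_K\le4/K$. Fix $K<L$ and $\epsilon\in(0,1)$, and let $T\to\infty$.*

*(a) If $M\ge(1+\epsilon)\log T/\log\log T$, then both $\mathfrak R^{\rm st}_M/\log T$ and $\mathfrak R^{\rm ad}_M/\log T$ converge to $(L-K)\chi_K$.*

*(b) If $M\le(1-\epsilon)\log T/\log\log T$, then both ratios tend to infinity.*

Part (a) includes $M=T$, so even fully sequential policies cannot improve the factor $(L-K)/K$. The proof is in Appendix A.6.

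## 6 Conclusion

The worst-case coefficient of $\log T/\Delta$ in batched cascading bandits has order $(L-K)/K$. A static grid with slightly more than $\log T/\log\log T$ batches attains both its exact value and the optimal instance-wise constant.

Some questions remain for smaller budgets. Our bounds differ by a logarithmic factor, and on static grids by at most a further $K^{1/M}$ when $L\le T<LK^{M-1}$. On adaptive grids the further factor is at most $K^{2/M}$, up to logarithms. The constants in (2) were chosen for the proof and are far too conservative for practice.

## A Technical Analysis

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $d$ | $L-K$ |
| $\mu(S)$, $W$ | $\sum_{i\in S}\mu_i$ and $\mu(S^\star)$ |
| $v$ | $\max\{\mu_K,1/K\}$ |
| $y_0$ | $(K/L)\sum_i\mu_i$ |
| $N_i(t)$, $N_i^+(t)$ | Observations of $i$ through round $t$, and $\max\{1,N_i(t)\}$ |
| $O_i(t)$ | Sum over rounds through $t$ of the probability of observing $i$, given earlier lists and feedback |
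| $\mathcal P_m,\mathcal A_m,\mathcal R_m,r_m$ | Values used in batch $m$ |
| $s_m$, $\pi_m$ | $\lvert\mathcal A_m\setminus S^\star\rvert$ and $r_m/\lvert\mathcal A_m\rvert$ |
| $\varepsilon_m$ | $\max_{i\in\mathcal A_m}\mathrm{rad}(N_i(t_{m-1}))$ |

Set $\pi_m=\varepsilon_m=0$ if $\mathcal A_m=\varnothing$. We use the standard inequalities
$$\max\{2(x-y)^2,(\sqrt x-\sqrt y)^2\}\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}. \tag{4}$$
In particular, $\mathrm{kl}(x,y)\ge(y-x)^2/(4y)$ for $x<y$. Also $Ky(1-y)^{K-1}\le1$, since the left side is a binomial probability. The definitions then give
$$Kv\le1+W,\qquad Qv\le\frac1K,\qquad H\ge\sum_{i>K}\frac1{K\Delta_i}\ge\max\Big\{\frac d{K\mu_K},\frac1{K\Delta}\Big\},\qquad 1\le b\le\beta\le\Lambda. \tag{5}$$

### A.2 Cascade Loss and Observation Bounds

**Lemma 1 (Loss from below).** *Every $K$-set satisfies $\mathrm{reg}(S)\ge Q\sum_{i\in S\setminus S^\star}\Delta_i$.*

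*Proof.* Each omitted optimal item has mean at least $\mu_K$. Hence
$$\frac{q(S)}{q(S^\star)}\ge\prod_{i\in S\setminus S^\star}\Big(1+\frac{\Delta_i}{1-\mu_K}\Big)\ge1+\sum_{i\in S\setminus S^\star}\frac{\Delta_i}{1-\mu_K}.$$
Now use $q(S^\star)=Q(1-\mu_K)$. □

**Lemma 2 (Uniform lists).** *A uniformly random $K$-set has $\mathbb E\,\mathrm{reg}(S)\le4(d/L)e^{-y_0/2}$.*

*Proof.* By Maclaurin's inequality, a uniform $K$-subset of a set $D$ satisfies
$$\mathbb E\,q(S)\le(1-\mu(D)/|D|)^K\le e^{-K\mu(D)/|D|}.$$
If $L\ge2K$, this gives $\mathbb E\,\mathrm{reg}(S)\le e^{-y_0}\le2(d/L)e^{-y_0}$.

If $L<2K$, use
$$\mathrm{reg}(S)\le q(S)-q(S\cup S^\star)\le q(S)\,\mu(S^\star\setminus S).$$
Item $j$ is omitted with probability $d/L$, and taking $D=[L]\setminus\{j\}$ gives $\mathbb E[q(S)\mid j\notin S]\le e^{1-y_0}$. Since $W\le2y_0$, the expected loss is at most $2(d/L)y_0e^{1-y_0}$. Finally, $y_0e^{-y_0/2}\le2/e$. □

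**Lemma 3 (Observation under shuffling).** *In a shuffle round of batch $m$, let $y=\mathbb E\,\mu(S)\le W$, conditionally on the past. Each active item is observed with probability at least $\pi_m/(2(1+y))$.*

*Proof.* Generate the order by independent uniform keys in $[0,1]$. Conditioning on $i\in S$ does not increase the inclusion probability of any other item. Given also that $i$ has key $x$, an earlier item is therefore attractive with probability at most $xy$. The observation probability is at least $\pi_m\int_0^1(1-xy)_+\,dx\ge\pi_m/(2(1+y))$. □

### A.3 Proof of Theorem 1: BC-SV Regret Upper Bound

Let $\widehat\mu_{i,n}$ be the mean of the first $n$ samples of item $i$. Let $\Omega(x)$ be the event that, for all $i$ and all $n,t\in[T]$,
$$n\,\mathrm{kl}(\widehat\mu_{i,n},\mu_i)\le x\qquad\text{and}\qquad N_i(t)\ge O_i(t)/2-x.$$
Put $\mathcal G=\Omega(b)$ and $\mathcal E=\Omega(\beta)$, so $\mathcal G\subseteq\mathcal E$.

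On $\mathcal E$, the safe intervals are nested and contain the true means. Thus $\theta\le\mu_K$ is nondecreasing, certification is permanent, and certified items are suboptimal. By (4), each safe interval has length at most $\sqrt{2\beta/N_i^+}$.

On $\mathcal G$, the working intervals are also nested and contain the true means, and
$$\sqrt{u_i}-\sqrt{l_i}\le2\,\mathrm{rad}(N_i),\qquad \mathrm{rad}(N_i(t))^2\le4b/O_i(t). \tag{6}$$
The first inequality follows from (4). The second is trivial if $O_i(t)<4b$, and otherwise follows from $N_i(t)\ge O_i(t)/4$.

The next four lemmas are proved in Appendix A.7.

**Lemma 4 (Executability).** *Suppose the safe intervals are nonempty. The $K$ items with the largest $l_i$ include $\mathcal P$ and avoid $\mathcal R$. If $\mathcal A\ne\varnothing$, then $1\le r\le|\mathcal A|$. Batch $m$ has at least $h_m/2$ shuffle rounds. After the warm-up, all certified items lie in $\mathcal R$.*

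**Lemma 5 (Uniform confidence).** *$\mathbb P(\mathcal G^c)\le\Lambda^{-14}$ and $\mathbb P(\mathcal E^c)\le\Lambda^{-14}/T$.*

**Lemma 6 (Safety and localization).** *On $\mathcal G$, the sets $\mathcal P_m\subseteq S^\star$ and $\mathcal R_m\subseteq[L]\setminus S^\star$ are nondecreasing in $m$. In warm-up batches, $\varepsilon_m>\sqrt v/10$. In later batches, $\varepsilon_m\le\sqrt v/8$, and $|\sqrt{\mu_i}-\sqrt{\mu_K}|\le4\varepsilon_m$ for all $i\in\mathcal A_m$.*

**Lemma 7 (Coverage).** *On $\mathcal E$, the following hold for $m<M$.*

*(a) If $i\in\mathcal P_m\cup\mathcal A_m$, then $N_i^+(t_m)\ge t_m/(16\beta L^2)$.*

*(b) If $i$ is uncertified at the start of batch $m$ and is not capped in that batch, then $N_i^+(t_m)\ge\eta t_m/2$.*

Define the *cost* of a round as its expected regret given the history at the start of its batch. The expected total cost equals $\mathbb E[\mathrm{Reg}(T)]$. The following propositions bound costs pathwise, so we never condition a list distribution on $\mathcal G$ or $\mathcal E$.

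**Proposition 1 (Warm-up cost).** *On $\mathcal G$, the warm-up costs at most $CabH$.*

*Proof.* Let $m$ be the last warm-up batch. By Lemma 2, the cost is at most $4t_m(d/L)e^{-y_0/2}$.

Suppose $m=1$. Since $y_0\ge K^2\mu_K/L$,
$$\mu_Ke^{-y_0/2}\le\min\{1,L/K^2\}=L/(K\tau).$$
With $t_1\le a\tau$, the cost is at most $4ad/(K\mu_K)\le4aH$.

Suppose $m\ge2$. Lemma 3 gives $O_i(t_{m-1})\ge t_{m-1}K/(2L(1+y_0))$ for every $i$. Combining (6) with $\varepsilon_m>\sqrt v/10$ yields
$$t_{m-1}\le\frac{800\,bL(1+y_0)}{Kv}.$$
Since $t_m\le at_{m-1}$ and $(1+y_0)e^{-y_0/2}$ is bounded, the cost is at most $Cabd/(Kv)\le CabH$. □

**Proposition 2 (Shuffle cost).** *On $\mathcal G$, the shuffle rounds after the warm-up cost at most $CabH$.*

*Proof. Step 1: one round.* Fix a batch $m$ after the warm-up. Transform the chosen set into $S^\star$ by replacing suboptimal items one at a time. Replacing $i$ by $j$ lowers $q$ by $(\mu_j-\mu_i)q(S')$, where $S'$ consists of the other $K-1$ items. Both $i$ and $j$ are active, so Lemma 6 gives
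$$\mu_j-\mu_i\le8\varepsilon_m(2\sqrt{\mu_K}+4\varepsilon_m)\le20\sqrt v\,\varepsilon_m.$$

Also $\mathcal P_m\subseteq S'\subseteq\mathcal P_m\cup\mathcal A_m$. If $v=\mu_K$, all active means lie in $[\mu_K/4,9\mu_K/4]$, so $\mu(S')\ge W/9-1$. If $v=1/K$, all active means are at most $9/(4K)$, so $\mu(S')\ge\mu(\mathcal P_m)\ge W-9/4$. In both cases $q(S')\le e^{9/4-W/9}$.

The expected number of replacements is $d_m:=s_m\pi_m$. One round therefore costs at most
$$20e^{9/4-W/9}\sqrt v\,d_m\varepsilon_m. \tag{7}$$
We have $d_m=r_ms_m/(r_m+s_m)$, with $0/0=0$. Both $r_m$ and $s_m$ are nonincreasing, so $d_m$ is nonincreasing.

*Step 2: observation counts.* For all batches, including the warm-up, let $\nu_m=\sum_{k<m}h_k\pi_k$. An item active in batch $m\ge2$ was active in every earlier batch. Lemmas 3 and 4 give $O_i(t_{m-1})\ge\nu_m/(4(1+W))$ for this item. Put $\Gamma=80\sqrt{vb(1+W)}$. Then (6) yields
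$$20\sqrt v\,\varepsilon_m\le\Gamma/\sqrt{\nu_m}. \tag{8}$$
In either phase, Lemma 6 shows that an active suboptimal item has $\sqrt{\mu_K}-\sqrt{\mu_i}\le10\varepsilon_m$. Hence $\Delta_i\le20\sqrt v\,\varepsilon_m$, and
$$\sqrt{\nu_m}\le\Gamma/\Delta_i\qquad(i\in\mathcal A_m\setminus S^\star). \tag{9}$$

*Step 3: summation.* Let $m^\star$ be the last batch with $s_m>0$. We may assume $m^\star\ge2$. Define $X_m=h_md_m/\sqrt{\nu_m}$ and $X=\sum_{m=2}^{m^\star}X_m$. For $1\le m<m^\star$, (1) and the monotonicity of $d_m$ give
$$X_{m+1}\le\frac{ah_md_m}{\sqrt{\nu_{m+1}}}=\frac{as_m(\nu_{m+1}-\nu_m)}{\sqrt{\nu_{m+1}}}\le2as_m\big(\sqrt{\nu_{m+1}}-\sqrt{\nu_m}\big). \tag{10}$$
Call $m$ a *jump* if $m\ge2$ and $\nu_{m+1}>4a^2\nu_m$. For a jump, the first inequality in (10) gives $X_{m+1}\le X_m/2$.

If $m<m^\star$ is not a jump and $i\in\mathcal A_m\setminus S^\star$, then
$$\sqrt{\nu_{m+1}}\le\Gamma\min\{2a/\Delta_i,\ 1/\Delta\}. \tag{11}$$
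The second bound follows from (9) in batch $m+1$. For $m\ge2$, the first follows from (9) in batch $m$. For $m=1$, it follows from $\nu_2=t_1K/L\le aK$ and $\Gamma/\Delta_i\ge\Gamma/v\ge\sqrt K$.

Sum (10) over the non-jumps, writing $s_m$ as a sum over active suboptimal items. For each item, the increments sum to at most the right side of (11). Adding the jumps gives $X\le X/2+4a\Gamma KH$, so $X\le8a\Gamma KH$.

By (7), (8) and (5), the total cost is at most
$$e^{9/4-W/9}\,\Gamma X\le Cab\,Kv(1+W)e^{-W/9}H\le Cab(1+W)^2e^{-W/9}H\le CabH.\qquad\square$$

**Proposition 3 (Verification cost).** *On $\mathcal G$, the verification rounds cost at most $c_\gamma(\mu)\beta+C\gamma^{-2}abH$.*

*Proof. Step 1: one round.* Only suboptimal items are rejected on $\mathcal G$. Apply Lemma 7(a) to the optimal items in batch $m-1$. At the start of batch $m\ge2$, their safe intervals have length at most
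$$\sqrt{\frac{32a\beta^2L^2}{t_m}}\le\delta_m:=\frac1{K^2\sqrt{\beta\eta t_m}},$$
where we used $32a\beta^3L^2K^4\eta\le1$. Consequently $\theta\ge\mu_K-\delta_m$. The $k$-th item of $U$ has working lower bound, and hence mean, at least $\mu_k-\delta_m$. Thus $q(U)\le Q+K\delta_m$, and verifying item $i$ costs
$$(1-\mu_i)q(U)-(1-\mu_K)Q\le Q\Delta_i+K\delta_m \tag{12}$$
per round.

*Step 2: a cap leads to certification.* Suppose $i$ is capped in some batch, and take $N_i,z_i,\theta$ from the start of that batch. By (4), every $n\ge N_i$ satisfies
$$\sqrt{\widehat\mu_{i,n}}\le\sqrt{\mu_i}+\mathrm{rad}(N_i)\le\sqrt{z_i}.$$
At the end of the batch the count is some $n\ge B_i$. Therefore $\widehat\mu_{i,n}<\theta$ and $n\,\mathrm{kl}(\widehat\mu_{i,n},\theta)\ge B_i\,\mathrm{kl}(z_i,\theta)>\beta$. The safe interval now lies below $\theta$, so $i$ is certified.

*Step 3: number of rounds.* Let $V_i\ge1$ be the number of verification rounds for $i$, and let $m$ be the last batch containing one. By Step 2, $i$ was not capped before batch $m$. Every verification round observes $i$, so $V_i\le\min\{\eta t_m,B_i\}$, with $B_i$ computed in batch $m$. Put
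$$\bar n_i=\frac{162\,abv}{\gamma^2\Delta_i^2},\qquad \kappa_i=\mathrm{kl}(\mu_i+\gamma\Delta_i,\mu_K-\gamma\Delta_i)\ge\frac{\Delta_i^2}{16\mu_K}. \tag{13}$$

Suppose $\eta t_m\ge\bar n_i$. Lemma 7(b) gives $N_i^+(t_{m-1})\ge\bar n_i/(2a)$, so $3\,\mathrm{rad}(N_i)\le\gamma\Delta_i/(3\sqrt v)\le\sqrt v$. It follows that
$$z_i\le\big(\sqrt{\mu_i}+3\,\mathrm{rad}(N_i)\big)^2\le\mu_i+\gamma\Delta_i.$$
Also $\delta_m\le\gamma\Delta_i$, because $K^2\sqrt v\ge1$. Hence $\theta\ge\mu_K-\gamma\Delta_i$ and $B_i\le1+\beta/\kappa_i$.

If instead $\eta t_m<\bar n_i$, then $V_i\le\bar n_i$. In both cases,
$$V_i\le\bar n_i+\beta/\kappa_i\le178\,a\beta/(\gamma\Delta_i)^2.$$

*Step 4: summation.* By $Qv\le1/K$, the terms $Q\Delta_i$ in (12) sum to at most $c_\gamma(\mu)\beta+162\gamma^{-2}abH$. The $k$-th verification of $i$ occurs in a batch with $\eta t_m\ge k$. The terms $K\delta_m$ for this item therefore sum to at most
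$$\sum_{k=1}^{V_i}\frac1{K\sqrt{\beta k}}\le\frac2K\sqrt{\frac{V_i}\beta}\le\frac{27\sqrt a}{\gamma K\Delta_i}.$$
Summing over $i>K$ and using (5) completes the proof. □

**Proposition 4 (Recovery).** *On $\mathcal E$, the total cost is at most $2\Lambda^{12}/(K\Delta)$.*

*Proof.* During the warm-up, $O_i(t)\ge t/L$. If its stopping test fails at endpoint $t$, some count is below $64bK$. On $\mathcal E$, this forces $t\le130\beta L^2$. The warm-up and the first two batches thus end by round $\max\{130a\beta L^2,a^2L\}\le\Lambda^3$, and they cost at most $\Lambda^3$.

Consider a later batch $m$. An item uncertified at its start was capped in at most one of batches $m-2$ and $m-1$. Lemma 7(b) gives $N_i^+(t_{m-1})\ge\eta t_m/(2a^2)$. Every uncertified item, including every optimal item, therefore has a safe interval of length at most
$$\xi_m=2a\sqrt{\beta/(\eta t_m)}.$$
In particular, $\theta\ge\mu_K-\xi_m$. We draw three consequences.

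- An uncertified item has $u_i^{\rm s}\ge\theta$, so $\mu_i\ge\mu_K-2\xi_m$.
- Every suboptimal item, certified or not, has $u_i^{\rm s}\le\mu_K+\xi_m$. An optimal item $j\notin\mathcal P_m$ fails to beat some suboptimal $i$. Then $l_j^{\rm s}\le u_i^{\rm s}$, so $\mu_j\le\mu_K+2\xi_m$.
- The $k$-th item of $U$ has working lower bound at least $\mu_k-\xi_m$. It is uncertified by Lemma 4, so its mean is at least $\mu_k-2\xi_m$.

No list contains a certified item, and $q$ is 1-Lipschitz in each mean. Every shuffle or verification list thus has regret at most $4K\xi_m$.

If $\xi_m<\Delta/2$, all suboptimal items are certified. Lemma 4 then gives $\mathcal R_m=[L]\setminus S^\star$, and the batch costs nothing. Only batches with $t_m\le\bar t:=16a^2\beta/(\eta\Delta^2)$ remain. They cost at most
$$8Ka\sqrt{\beta/\eta}\sum_{1\le t\le\bar t}t^{-1/2}\le\frac{64Ka^2\beta}{\eta\Delta}\le\frac{\Lambda^{12}}{K\Delta}.$$
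Adding $\Lambda^3$ proves the claim. □

*Proof of Theorem 1.* The bound on $c_\gamma$ follows from (13) and $Q\mu_K\le1/K$. In particular, $c_\gamma(\mu)b\le16bH$. Propositions 1–3 bound the cost on $\mathcal G$ by $c_\gamma(\mu)\log T+C\gamma^{-2}abH$. By Proposition 4 and Lemma 5, all other outcomes contribute at most
$$\Lambda^{-14}\cdot\frac{2\Lambda^{12}}{K\Delta}+T\cdot\frac{\Lambda^{-14}}T\le H.$$
Substitute $b=16\log\Lambda$. □

*Proof of Corollary 1.* For (a), take $\gamma=1/4$ and use $H\le a\sum_i1/(K\Delta_i)$. The grid in (b) has $\alpha\le2(T/\tau)^{1/M}$, and $H\le d/(K\Delta)$. Under the condition in (c), $a=O((\log T)^{1/(1+\epsilon)})$, so $a\log\Lambda=o(\log T)$. Let $T\to\infty$ and then $\gamma\to0$. □

### A.4 Proof of Theorem 2: Static-Grid Lower Bound

In this subsection and the next, let $p=1/(4K)$. For $0<\varepsilon\le1$, (4) gives
$$\mathrm{kl}(p,p(1+\varepsilon))\le\varepsilon^2/(2K). \tag{14}$$
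Every instance with means at most $2p$ has $Q\ge1/2$.

*An arbitrary batch.* Fix a policy and a batch $m$. Set $s=t_{m-1}$ and $\varepsilon=\frac14\sqrt{L/\max\{L,s\}}$. For $Z\subseteq[L]$, give the items of $Z$ mean $p(1+\varepsilon)$ and all others mean $p$. Let $P_Z$ be the resulting law of the private randomness and the history through round $s$, with a free initial observation per item allowed.

Draw a uniform triple $(Z,i,j)$ with $|Z|=K-1$ and distinct $i,j\notin Z$. Under $P_Z$, the average count of $i$ is at most
$$1+s\min\{1,K/(d+1)\}\le1+2Ks/L.$$
The chain rule and (14) bound the average of $\mathrm{KL}(P_Z,P_{Z\cup\{i\}})$ by $\varepsilon^2(1/(2K)+s/L)\le1/8$. By Pinsker's and Jensen's inequalities, the corresponding average total variation is at most $1/4$. Thus the average of $\mathrm{TV}(P_{Z\cup\{i\}},P_{Z\cup\{j\}})$ is at most $1/2$.

For $t\le t_m$, the set $S_t$ is determined by this history. Let $x$ be its expected number of suboptimal items when $S^\star$ is uniform. Averaging over the triple,
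$$\frac xK+\frac xd=\mathbb E\big[P_{Z\cup\{i\}}(i\notin S_t)+P_{Z\cup\{j\}}(i\in S_t)\big]\ge\frac12.$$
Hence $x\ge Kd/(2L)$. By Lemma 1, some instance has expected regret at least $t_m\varepsilon d/(16L)$. Its gap is $p\varepsilon$, so
$$\Delta\,\mathbb E[\mathrm{Reg}(T)]\ge\frac d{1024K}\cdot\frac{t_m}{\max\{L,t_{m-1}\}}.$$

*The first batch.* Now there are no free observations. Give a uniform $K$-set $S^\star$ mean $w=L/(4K\tau)=\frac14\min\{1,L/K^2\}$, and give all other items mean zero. A first-batch list is independent of $S^\star$ and has expected overlap $K^2/L$ with it. By convexity, its average regret is at least
$$(1-w)^{K^2/L}\big(1-(1-w)^{Kd/L}\big)\ge e^{-1/2}\big(1-e^{-d/(4L)}\big)\ge\frac d{16L}.$$
Here we used $1-w\ge e^{-2w}$ and $wK\ge1/4$. Multiplying by $t_1w$ gives $\mathfrak R(\mathcal T)\ge dt_1/(64K\tau)$.

*A budget of $M$ batches.* Let $B$ be the maximum in the theorem, and suppose $T\ge L$. The first endpoint that reaches $L$ shows $B\ge1$. Iterating $t_m\le B\max\{L,t_{m-1}\}$ gives $T\le B^ML$.

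Starting instead from $t_1\le B\tau$ gives $T\le\max\{B^{M-1}L,B^M\tau\}$. If $M\ge2$ and $LK^{M-1}\le T\le B^{M-1}L$, then $B\ge K\ge L/\tau$. Thus $T\ge LK^{M-1}$ implies $T\le B^M\tau$ in either case. For $M=1$ this inequality is immediate. □

### A.5 Proof of Theorem 3: Adaptive-Grid Lower Bound

Give items $1,\dots,K-1$ mean $2p$, and call the other $n=d+1$ items *candidates*. Under $P_0$, every candidate has mean $p$. Under $P_i$, candidate $i$ is raised to $p(1+\varepsilon)$, with $\varepsilon\le1/4$ chosen below.

A *placement* is an appearance of a candidate in a list. Number the placements by round and then by position. There are at least $T$ of them. By Lemma 1, the regret under $P_i$ is at least $p\varepsilon/2$ times the number of placements of other candidates.

Record the attraction outcome of every placement, observed or not. Treat the outcomes of the first $K-1$ items as private randomness, since their law is the same under all these measures. Let $e_m$ be the number of placements through batch $m$. At most $M-1$ of the $e_m$ are below $T$.

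*A long batch under $P_0$.* Put $s_0=Kn$, so $T=s_0g^M$. Let $D$ be the event that no $e_m$ lies in $[s,As)$. For each $\zeta\in\{1/M,\ 1/(1+\log g)\}$, we find deterministic $s,A$ with
$$s\ge s_0,\qquad As\le T,\qquad A\ge\max\{1,g/e\},\qquad P_0(D)\ge\zeta. \tag{15}$$
If $g=1$, take $s=s_0$ and $A=1$. Assume $g>1$.

For $\zeta=1/M$, take $A=g$. On every path, one of the $M$ disjoint intervals $[s_0g^j,s_0g^{j+1})$, $0\le j<M$, contains no $e_m$. Some fixed interval therefore satisfies (15).

For $\zeta=1/(1+\log g)$, take $A=g^{1-\zeta}\ge g/e$. Draw $\log s$ uniformly from $[\log s_0,\log(T/A)]$, which has length $(M-1+\zeta)\log g$. Each $e_m<T$ excludes length at most $(1-\zeta)\log g$. The average probability of $D$ is at least $1-(M-1)(1-\zeta)/(M-1+\zeta)\ge\zeta$. Again some fixed $s$ satisfies (15).

*Change of measure.* Set $\varepsilon=(\zeta/4)\sqrt{Kn/s}$. Let $Y_i$ be $\mathbf 1_D$ times the fraction of the first $\lceil As\rceil$ placements that differ from $i$.

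The batch containing placement $\lceil s\rceil$ is planned from fewer than $s$ placements. Its plan determines whether $D$ holds and, on $D$, fixes all placements through $\lceil As\rceil$. Thus $Y_i$ depends only on private randomness, any initial observations, and the first $\lfloor s\rfloor$ placement outcomes.

On this information, (14) bounds the average over $i$ of $\mathrm{KL}(P_0,P_i)$ by
$$(1+s/n)\frac{\varepsilon^2}{2K}\le\frac{s\varepsilon^2}{Kn}=\frac{\zeta^2}{16}.$$
The average total variation is therefore at most $\zeta/4$. Since $\frac1n\sum_i\mathbb E_0Y_i=(1-1/n)P_0(D)\ge\zeta/2$ and $Y_i\in[0,1]$, some $i$ has $\mathbb E_iY_i\ge\zeta/4$. For that instance,
$$\Delta\,\mathbb E_i[\mathrm{Reg}(T)]\ge\frac{(p\varepsilon)^2}2\cdot As\cdot\frac\zeta4=\frac{\zeta^3An}{2048K}.$$
Choose the larger value of $\zeta$ and use $A\ge g/e$. □

### A.6 Proof of Theorem 4: Batch-Count Threshold

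We need the sequential lower bound of Combes et al. (2015). For completeness, Appendix A.7 proves the following form by the argument of Lai and Robbins (1985).

**Lemma 8 (Sequential lower bound).** *Suppose that, along a sequence of horizons tending to infinity, a family of policies has expected regret at most $T^{o(1)}$ on every instance. If $K=1$ or $\mu_{K-1}>\mu_K$, then $\liminf\mathbb E_\mu[\mathrm{Reg}(T)]/\log T\ge c_0(\mu)$ along that sequence.*

*Proof of Theorem 4.* By (4), the ratio defining $\chi_K$ lies between $y(1-y)^K$ and $4y(1-y)^{K-1}\le4/K$. Taking $y=1/(2K)$ gives $\chi_K\ge1/(4K)$.

For (a), let $x_i=\mu_i+\gamma\Delta_i$ and $y_i=\mu_K-\gamma\Delta_i$. Then $Q\le(1-y_i)^{K-1}$ and $\Delta\le\Delta_i=(y_i-x_i)/(1-2\gamma)$. Hence $\Delta c_\gamma(\mu)\le d\chi_K/(1-2\gamma)^2$ on every instance. Theorem 1, on the grid of Corollary 1(b), gives
$$\mathfrak R^{\rm ad}_M\le\mathfrak R^{\rm st}_M\le\frac{d\chi_K\log T}{(1-2\gamma)^2}+\frac{Cda\log\Lambda}{K\gamma^2}.$$
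The last term is $o(\log T)$. Letting $T\to\infty$ and then $\gamma\to0$ gives the upper limit $d\chi_K$.

For the lower limit, choose policies whose risk is within $1$ of $\mathfrak R^{\rm ad}_M$. They have regret $O(\log T)$ on every instance. Apply Lemma 8 with $K-1$ means equal to $y'$, one equal to $y$, and $d$ equal to $x$, where $x<y<y'$. This gives
$$\liminf_T\frac{\mathfrak R^{\rm ad}_M}{\log T}\ge\frac{d(1-y')^{K-1}(y-x)^2}{\mathrm{kl}(x,y)}.$$
Let $y'\downarrow y$ and take the supremum over $x<y$.

For (b), the quantity $g$ in Theorem 3 is at least $(\log T)^{1+\epsilon}$ for large $T$. Therefore $g/((1+\log g)^3\log T)\to\infty$. □

### A.7 Proofs of Auxiliary Results

*Proof of Lemma 4.* The warm-up case is immediate. If $j$ beats $i$, then $l_j>l_i$. This proves the first assertion, so $\mathcal P\cap\mathcal R=\varnothing$ and $0\le r\le|\mathcal A|$.

If $r=0$, the accepted item with the smallest $l_j$ beats $L-K$ items, none of them accepted. All $K$ accepted items then beat every other item, and $\mathcal A=\varnothing$.

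For $m<M$, verification occupies at most $L\eta t_m\le t_m/4\le h_m/2$ rounds. The last batch has none. Finally, a certified item $i$ is beaten by $K$ items $j$ with $l_j\ge l_j^{\rm s}\ge\theta>u_i^{\rm s}\ge u_i$. □

*Proof of Lemma 5.* Given the past, whether an item is observed is independent of its own current outcome. Its successive samples may therefore be taken from an i.i.d. Bernoulli sequence. Ville's inequality, applied to the Chernoff martingale on each side of the mean, gives for real $n_0\ge1$ and $z>0$
$$\mathbb P\big(\exists n\ge n_0:\mathrm{kl}(\widehat\mu_{i,n},\mu_i)\ge z\big)\le2e^{-n_0z}.$$

We use peeling as in Garivier and Cappé (2011). For $x\ge1$, cover $[1,T]$ by at most $1+2x\log T$ intervals $[n_0,n_0(1+1/x))$. In each interval, the probability that $n\,\mathrm{kl}(\widehat\mu_{i,n},\mu_i)>x$ for some $n$ is at most $2e^{-x/(1+1/x)}\le2e^{1-x}$.

A Bernoulli variable $Z$ with mean $o$ satisfies $\mathbb Ee^{-Z}\le e^{-o/2}$. Hence $\exp(O_i(t)/2-N_i(t))$ is a supermartingale, and the count condition for $i$ fails with probability at most $e^{-x}$. For $1\le x\le\Lambda$, a union bound gives
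$$\mathbb P(\Omega(x)^c)\le L\big[2e(1+2x\log T)+1\big]e^{-x}\le\Lambda^2e^{-x}.$$
Take $x=b$ and $x=\beta$. □

*Proof of Lemma 6.* On $\mathcal G$, an item beats only items with smaller means, and nested intervals preserve this relation. This proves safety and monotonicity.

By (6), $\sqrt{\mu_K}-2\max_i\mathrm{rad}(N_i)\le\sqrt{l_{(K)}}\le\sqrt{\mu_K}$. In a warm-up batch, the failed test gives $8\varepsilon_m>K^{-1/2}$ and $10\varepsilon_m>\sqrt{\mu_K}$. When the test succeeds, all radii are at most $\sqrt v/8$, and they never increase.

Consider a later batch and a suboptimal active item $i$. Some optimal item $j$ does not beat it, so $l_j\le u_i$. If $j$ is active, (6) gives $\sqrt{\mu_K}\le\sqrt{\mu_j}\le\sqrt{\mu_i}+4\varepsilon_m$. If $j$ is accepted, it beats $L-K$ items other than $i$, including an optimal one. Then $l_j>\mu_K$, so $\sqrt{\mu_K}\le\sqrt{u_i}\le\sqrt{\mu_i}+2\varepsilon_m$.

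Now let $j$ be optimal and active. It fails to beat some suboptimal item $i$. If $i$ is active, then $\sqrt{\mu_j}\le\sqrt{\mu_i}+4\varepsilon_m\le\sqrt{\mu_K}+4\varepsilon_m$. If $i$ is rejected, it is beaten by $K$ items other than $j$, including a suboptimal one. Then $l_j\le u_i<\mu_K$, so $\sqrt{\mu_j}\le\sqrt{\mu_K}+2\varepsilon_m$. □

*Proof of Lemma 7.* By Lemma 4 and (1), batch $m$ has at least $t_m/4$ shuffle rounds. In each, every item of $\mathcal P_m\cup\mathcal A_m$ is first with probability at least $1/L^2$. On $\mathcal E$,
$$2\beta N_i^+(t_m)\ge N_i(t_m)+\beta\ge O_i(t_m)/2\ge t_m/(8L^2).$$
This proves (a). Since $16\beta L^2\eta\le1$, it also proves (b) for these items. An uncertified rejected item that is not capped reaches the count $\lfloor\eta t_m\rfloor$, and $\max\{1,\lfloor x\rfloor\}\ge x/2$. □

*Proof of Lemma 8.* Fix $i>K$ and $y\in(\mu_K,1)$. Form $\mu'$ by raising $\mu_i$ to $y$. Its unique optimal set is $\{1,\dots,K-1,i\}$.

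Let $D$ be the event that $i$ appears in more than $T/2$ lists. Regret is linear in $T$ on $D$ under $\mu$, and on $D^c$ under $\mu'$. Therefore $\mathbb P_\mu(D)+\mathbb P_{\mu'}(D^c)\le T^{-1+o(1)}$.

The Bretagnolle–Huber inequality bounds the same sum below by $\frac12\exp\big(-\mathbb E_\mu[N_i(T)]\,\mathrm{kl}(\mu_i,y)\big)$. Hence
$$\liminf\frac{\mathbb E_\mu[N_i(T)]}{\log T}\ge\frac1{\mathrm{kl}(\mu_i,y)}.$$
An item is recommended whenever it is observed. Apply Lemma 1, sum over $i>K$, and let $y\downarrow\mu_K$. □
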